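# The Gaussian value of TailCoR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussianity, the TailCoR of two portfolios equals $\sqrt{1+|\rho|}$. We ask whether the converse holds at the single pair of probability levels $(\tau,\xi)$ at which TailCoR is computed. For finitely many assets it never does. For infinitely many assets, with arbitrary dependence, it holds for every $\tau$ and all but countably many $\xi$, and it fails on a dense set of $\xi$. Among symmetric laws, the exceptions are exactly the pairs whose normal quantiles are zeros of a common Kummer function. For stationary mixing processes there are no exceptions, and one interquantile range suffices.

## 1 Introduction

#### Empirical motivation

Babić, Ley, Ricci and Veredas (2020) measure the co-movement of two returns by TailCoR. They scale each return by its interquantile range at a level $\tau$, project the pair on a line, and take the interquantile range of the projection at a higher level $\xi$. Under ellipticity, TailCoR is the product of $\sqrt{1+|\rho|}$ and a nonlinear component, and under Gaussianity this component is one.

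Applications use the implication in both directions. The nonlinear components of the 21 market indexes in that paper lie between 1.21 and 1.68, which indicates tail risk, and periods of low TailCoR are interpreted as periods of almost Gaussian tails. The second reading needs a converse. Suppose that the nonlinear component is one for every pair of portfolios. Are the returns Gaussian?

The hypothesis is weak. It involves four quantiles of each portfolio, and only through two differences. It says nothing directly about location, skewness, or the tails beyond $\xi$.

#### Literature review

The classical characterisations of normality by linear forms, due to Maxwell, Pólya and Linnik, constrain whole distributions (see Kagan, Linnik and Rao, 1973). So do the refinements of the Cramér–Wold theorem that reduce the number of directions (Fraiman, Moreno and Ransford, 2022). The same is true of the recent theorem of Zheng and Zhou (2026), following Newman (2026), that an infinite exchangeable sequence with one Gaussian pair is Gaussian.

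The closest result we know is due to Braverman (1985); see also Bryc (1995, Section 4.2). Three i.i.d. variables are normal if one absolute moment of their linear forms, of an order that is not an even integer, is rotation invariant. Independence is essential there, and a moment depends on the entire tail. Banerjee and Deb (2026) use ratios of interquantile ranges of projections to detect departures from Gaussianity, and derive their values under Gaussian and elliptical laws. We know of no converse at fixed levels.

Our proofs borrow several ideas. Locating the possible exponents of a characteristic function at the zeros of a transform is Linnik's method. Typical projections are normal scale mixtures by Sudakov (1978) and Diaconis and Freedman (1984), and Efron and Olshen (1978) bound such mixtures at two points. Zeros of Kummer functions govern Brownian exit times from square-root boundaries (Breiman, 1967). The form of our answer resembles the two-circle theorem of Zalcman (1972), where integrals over discs of two radii determine a function unless the radii are proportional to zeros of a Bessel function.

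#### This paper

We show that two interquantile ranges of all portfolios in an infinite panel force Gaussianity, unless the two levels are in resonance. No independence, symmetry or moment beyond the second is assumed. Resonances are countable for each $\tau$, but they are dense, and the failure they cause can be severe. At a dense set of levels there is a one-factor model in which TailCoR takes its Gaussian value for all pairs of portfolios, while any two assets have tail dependence coefficient one.

Mixing over time removes the resonances. If portfolios may combine different dates of a stationary mixing process, the converse holds at every pair of levels.

Section 2 treats large panels and Section 3 treats time series. Section 4 concludes and lists what remains open. All proofs are in Appendix P.

## 2 TailCoR in a large panel

### 2.1 Definition

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $Z$ denote a standard normal variable. Fix $1/2<\tau<\xi<1$ and put
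$$q_1=\Phi^{-1}(\tau),\qquad q_2=\Phi^{-1}(\xi).$$
For a random variable $A$, let $\mathrm Q^p(A)$ be its lower $p$-quantile and $\mathrm{IQR}^p(A)=\mathrm Q^p(A)-\mathrm Q^{1-p}(A)$. We work with a set $\mathcal P$ of *portfolios*, typically the finite linear combinations of a family of centred returns.

- **P1** $\mathcal P$ is a linear space of random variables with mean zero and finite variance. The standard deviation of $A$ is denoted by $\|A\|$.
- **P2** Every non-zero portfolio has a continuous distribution function and unique quantiles at $\tau$, $\xi$, $1-\tau$ and $1-\xi$.

These are the counterparts of assumptions E3 and G2 of Babić et al. (2020), whose definition we now recall.

**Definition 1** Let $A$ and $B$ be non-zero portfolios with Pearson correlation $\rho$. Then
$$\mathrm{TailCoR}(A,B)=\frac{q_1}{q_2}\,\mathrm{IQR}^{\xi}\left(\frac1{\sqrt2}\left(\frac{A}{\mathrm{IQR}^\tau(A)}\pm\frac{B}{\mathrm{IQR}^\tau(B)}\right)\right),$$
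with the plus sign if $\rho\ge0$ and the minus sign otherwise. The *nonlinear component* is $\mathrm{TailCoR}(A,B)/\sqrt{1+|\rho|}$.

We first restate the hypothesis in terms of single portfolios.

**Lemma 1** Under **P1**–**P2**, the nonlinear component equals a constant $s$ for all pairs if and only if there is $c>0$ such that
$$\mathrm{IQR}^\tau(A)=2cq_1\|A\|\quad\text{and}\quad \mathrm{IQR}^\xi(A)=2csq_2\|A\|\qquad\text{for all }A\in\mathcal P.\tag{1}$$

**Proof** See Appendix P.

In a finite dimension $N$, condition (1) with $s=1$ never implies Gaussianity. Take a non-zero, bounded, continuous radial function $g$ that is orthogonal, under $\mathcal N(0,I_N)$, to $1$ and to the indicators of $\{|x_1|\le q_1\}$ and $\{|x_1|\le q_2\}$. For small $\eta\ne0$, multiplying the Gaussian density by $1+\eta g$ gives a non-Gaussian spherical law that satisfies (1). We therefore turn to panels of infinite dimension.

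### 2.2 Resonant levels

For $\operatorname{Re}z>0$ define
$$Y_z(x)=\int_0^\infty \sin(x\omega)\,\omega^{z-1}e^{-\omega^2/2}\,d\omega
=2^{\frac{z-1}2}\Gamma\!\left(\tfrac{z+1}2\right)x\;{}_1F_1\!\left(\tfrac{z+1}2;\tfrac32;-\tfrac{x^2}2\right),\tag{2}$$
where ${}_1F_1$ is Kummer's function. With $H_k$ the monic Hermite polynomials for the weight $\varphi$,
$$Y_{2k}=(-1)^{k-1}\pi H_{2k-1}\varphi.\tag{3}$$
For odd $m\ge3$, let $R_m(x)=H_{m-1}(x)\,\big(2H_m(x)-xH_{m-1}(x)\big)$.

**Definition 2** The pair $(\tau,\xi)$ is *resonant*, with index $\lambda>0$, if $Y_\lambda(q_1)=Y_\lambda(q_2)=0$. It is *skew-resonant* if, for some odd $m\ge3$,
$$R_m(q_1)H_{2m-1}(q_2)=R_m(q_2)H_{2m-1}(q_1).\tag{4}$$

At a resonance, neither level detects a symmetric perturbation of order $\lambda$. At a skew-resonance, the effect of a squared odd moment can be offset, to leading order and at both levels, by an even moment.

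### 2.3 The two-level theorem

**Theorem 1** Let $\mathcal P$ be infinite dimensional and fulfil **P1**–**P2**. Suppose that the nonlinear component equals a constant $s$ for all pairs. Then $s\ge1$. If $s=1$ and $(\tau,\xi)$ is neither resonant nor skew-resonant, the portfolios are jointly Gaussian. When all portfolios are symmetric, it is enough that $(\tau,\xi)$ is not resonant.

**Proof** See Appendix P.

The conclusion is stable, and so it also applies approximately to large finite panels.

**Corollary 1** Let $(\tau,\xi)$ be neither resonant nor skew-resonant. For every $\delta>0$ there are $N$ and $\varepsilon>0$ with the following property. Let $\mathcal P$ fulfil **P1** and have dimension at least $N$, and suppose that
$$|\mathrm{IQR}^\tau(A)-2q_1|\le\varepsilon,\qquad|\mathrm{IQR}^\xi(A)-2q_2|\le\varepsilon$$
whenever $\|A\|=1$. Then $\sup_x|P(A\le x)-\Phi(x)|\le\delta$ for every such $A$.

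**Proof** See Appendix P.

Every resonance produces a counterexample.

**Theorem 2** Let $(\tau,\xi)$ be resonant with index $\lambda$. There is a symmetric non-Gaussian variable $U$ with unit variance and the following properties, where $Z_1,Z_2,\ldots$ are i.i.d. standard normal and independent of $U$.

(a) The span of $U,Z_1,Z_2,\ldots$ fulfils **P1**–**P2**, and its nonlinear component is identically one.

(b) If $\lambda$ is not an even integer, then $P(U>x)\sim Cx^{-\lambda}$ with $C>0$. In the factor model $X_j=\beta_jU+\sigma_jZ_j$ with all $\beta_j>0$, every pair of assets then has tail dependence coefficient one.

**Proof** See Appendix P.

In case (b), the returns $U+Z_1$ and $U-Z_1$ have TailCoR exactly one, the reference value for independence, and tail dependence coefficient one. Optimising the angle of projection does not change this. By (1) the interquantile ranges are proportional to standard deviations, so the angle in Definition 1 is already optimal.

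### 2.4 The exceptional set

**Theorem 3** Fix $\tau\in(1/2,1)$.

(a) Only countably many $\xi$ make $(\tau,\xi)$ resonant or skew-resonant.

(b) The values of $\xi$ that are resonant with an index other than an even integer are dense in $(\tau,1)$.

(c) If $q_2=kq_1$ for an integer $k\ge2$ and $q_2^4\le4\pi^2(2k-1)$, the pair is not resonant. If in addition $q_1$ is transcendental, it is not skew-resonant either.

**Proof** See Appendix P.

Theorems 1–3 answer our question. **For every $\tau$, the set of $\xi$ at which the Gaussian value of TailCoR fails to characterise Gaussian panels is countable and dense. Among symmetric panels it is exactly the resonant set.** Table 1 gives examples.

**Table 1: Examples of levels**

| $q_1$ | $q_2$ | $(\tau,\xi)$ | Converse |
|---|---|---|---|
| $\log2$ | $3\log 2$ | $(0.756,\ 0.981)$ | holds |
| $\Phi^{-1}(0.75)$ | $3q_1$ | $(0.750,\ 0.978)$ | holds for symmetric panels |
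| $\Phi^{-1}(0.75)$ | third positive zero of $Y_{\lambda_1}$ | $(0.750,\ 0.979)$ | fails, $\lambda_1\approx22.2$ |
| $\sqrt{5-\sqrt{10}}$ | $\sqrt{5+\sqrt{10}}$ | $(0.912,\ 0.998)$ | fails, $\lambda=6$ |

*Here $\lambda_1$ is the smallest $\lambda$ with $Y_\lambda(q_1)=0$. Decimals are approximate and are not used in the proofs.*

We add two comments. First, one level is never enough for a general panel. For any $q>0$ there is $\lambda$ with $Y_\lambda(q)=0$, and the construction in Theorem 2 then matches all interquantile ranges at level $\Phi(q)$.

Second, the customary $\tau=0.75$ limits the damage. Lemma 2 below gives $\lambda_1>22$, and the proof of Theorem 1 then shows that, for any $\xi$, the portfolios of a symmetric infinite panel with $s=1$ have Gaussian moments up to order 22.

## 3 TailCoR under stationarity and mixing

Let $\mathbf X_t$, $t\ge1$, be a random vector of fixed size, possibly one. Portfolios may now combine dates, so $\mathcal P$ is the span of all the centred coordinates $X_{j\,t}-EX_{j\,t}$.

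- **M1** The process $\{\mathbf X_t\}$ is strongly stationary with finite variances. For every $k$, the blocks $(\mathbf X_1,\ldots,\mathbf X_k)$ and $(\mathbf X_{n+1},\ldots,\mathbf X_{n+k})$ converge jointly in distribution to two independent copies as $n\to\infty$.

The last condition follows from strong mixing. It also follows from the $S$-mixing of Berkes, Hörmann and Schauer (2009), which Babić et al. (2020) assume.

**Theorem 4** Let **M1** hold. If, for one $\xi\in(1/2,1)$, the ratio $\mathrm{IQR}^\xi(A)/\|A\|$ is the same for all non-zero portfolios, then $\{\mathbf X_t\}$ is a Gaussian process. In particular, under **P2**, if the nonlinear component is constant at any one pair $(\tau,\xi)$, the process is Gaussian and the constant is one.

**Proof** See Appendix P.

The proof uses only symmetric laws. Hence $\mathrm{IQR}^\xi$ may be replaced by the Value-at-Risk $\mathrm Q^\xi$, or by the range $\mathrm Q^{0.5}-\mathrm Q^{1-\xi}$ that underlies the downside TailCoR. Stationarity alone is not enough, as the sequence $U+Z_t$ of Theorem 2 shows.

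For independent observations no moment condition is needed. This gives a version of Maxwell's theorem at a single probability level.

**Corollary 2** Let $X_1,X_2,\ldots$ be i.i.d. and non-degenerate. Suppose that, for one $\xi\in(1/2,1)$ and a constant $c$,
$$\mathrm{IQR}^\xi(a_1X_1+\cdots+a_nX_n)=c\,(a_1^2+\cdots+a_n^2)^{1/2}$$
for all $n$ and all real weights. Then $X_1$ is normal.

**Proof** See Appendix P.

## 4 Conclusions

TailCoR uses two probability levels. In an infinite panel these are enough to identify Gaussianity, apart from a countable dense set of choices, and one level is not enough. Under mixing, any one level is enough.

Three questions remain open. We do not know whether skewed counterexamples exist at pairs that are skew-resonant but not resonant. We have not decided whether the usual pairs $(0.75,0.95)$ and $(0.75,0.975)$ are exceptional, although Theorem 4 covers them. Finally, Corollary 1 comes without a rate, and Corollary 2 uses arbitrarily many summands where Braverman's theorem uses three.

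## Appendix P: proofs

We use throughout that convergence in distribution implies convergence of the $p$-quantiles when the limit has a unique $p$-quantile.

### Proof of Lemma 1

Sufficiency follows by substituting (1) in Definition 1. For necessity, write $n(A)=\mathrm{IQR}^\tau(A)$. Taking $B=A$ gives $\mathrm{IQR}^\xi(A)=s(q_2/q_1)\,n(A)$. The hypothesis then becomes
$$n\left(\frac A{n(A)}+\frac B{n(B)}\right)=\|A+B\|\qquad\text{if }\|A\|=\|B\|=1\text{ and }\rho\ge0.\tag{5}$$
It remains to show that $n$ is constant on the unit circle of every plane in $\mathcal P$. By **P2** it is continuous and positive there. Let it attain its minimum $n_0$ at $C$.

Fix $\gamma\in(0,\pi/2]$. Rotate two unit vectors $A$ and $B$ at angle $\gamma$ from the position $A=C$ to the position $B=C$. At some intermediate position, $A/n(A)+B/n(B)$ is a positive multiple of $C$, and (5) gives
$$\left\|\frac{n_0}{n(A)}A+\frac{n_0}{n(B)}B\right\|=\|A+B\|.$$
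Both coefficients lie in $(0,1]$ and $\rho\ge0$, so both equal one. Thus $C$ bisects the angle, and $n=n_0$ at angular distance $\gamma/2$ on either side of $C$. The set of minimisers is therefore open as well as closed, so it is the whole circle. Q.E.D.

### Spectra and Mellin transforms

For $q>0$, let $\Lambda(q)=\{z:\operatorname{Re}z>0,\ Y_z(q)=0\}$.

**Lemma 2** The set $\Lambda(q)$ consists of real numbers $2<\lambda_1(q)<\lambda_2(q)<\cdots$, and
$$\frac{n^2\pi^2}{q^2}+\frac12<\lambda_n(q)<\frac{n^2\pi^2}{q^2}+\frac12+\frac{q^2}4.\tag{6}$$

**Proof** Integration by parts in (2) gives $Y_z''+xY_z'+zY_z=0$, with $Y_z(0)=0$ and $Y_z'(0)\ne0$. Hence $v=e^{x^2/4}Y_z$ solves
$$-v''+\left(\tfrac12+\tfrac{x^2}4\right)v=zv.\tag{7}$$
So $\Lambda(q)$ is the Dirichlet spectrum of (7) on $(0,q)$, and (6) follows from the min-max principle. For $z=2$ the solution $xe^{-x^2/4}$ has no positive zero, so $\lambda_1(q)>2$ by Sturm's comparison theorem. Q.E.D.

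To a variable $U$ with finite variance we associate
$$\psi(\omega)=e^{\omega^2/2}E\cos(\omega U)-1,\qquad M(z)=\int_0^1\omega^{-z-1}\psi(\omega)\,d\omega .$$
Since $|\psi(\omega)|\le C\omega^2e^{\omega^2/2}$, the function $M$ is holomorphic on $\operatorname{Re}z<2$.

**Lemma 3** Let $K$ be continuous on $(0,\infty)$ with $|K(\omega)|\le C(1+\omega)^Ce^{-\alpha\omega^2/2}$, and let $0<a_0<\sqrt\alpha$. Put $G(a)=\int_0^\infty K(\omega)\psi(a\omega)\,d\omega$. There is a function $J$, holomorphic on $\operatorname{Re}z>0$, such that
$$\int_0^{a_0}a^{-z-1}G(a)\,da=M(z)\int_0^\infty K(\omega)\,\omega^z\,d\omega+J(z),\qquad 0<\operatorname{Re}z<2.$$

**Proof** The double integral on the left converges absolutely. Exchanging the integrals and substituting $y=a\omega$ gives the identity with
$$J(z)=\int_0^\infty K(\omega)\left[\omega^z\int_1^{a_0\omega}y^{-z-1}\psi(y)\,dy\right]d\omega.$$
Let $z$ range over a compact subset of $\operatorname{Re}z>0$. The bracket is bounded for $a_0\omega\le1$, and it is at most $C\omega^Ce^{a_0^2\omega^2/2}$ in modulus otherwise. Hence $J$ is holomorphic. Q.E.D.

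**Lemma 4** Suppose that $M$ extends holomorphically to $\operatorname{Re}z<\beta$, where $2<\beta\le\infty$. Then $E|U|^r<\infty$ for $0<r<\beta$, and $EU^{2k}=EZ^{2k}$ for $2k<\beta$.

**Proof** We use Landau's theorem: if $g\ge0$ and $\int_0^1\omega^{-z-1}g(\omega)\,d\omega$ has a finite abscissa of convergence, that real point is a singularity (Widder, 1941, Chapter II, Theorem 5b).

Let $\Delta(\omega)=E\cos(\omega U)-e^{-\omega^2/2}=e^{-\omega^2/2}\psi(\omega)$. Then
$$\int_0^1\omega^{-z-1}\Delta(\omega)\,d\omega=\sum_{j\ge0}\frac{(-1/2)^j}{j!}M(z-2j).$$
As $M$ is bounded on $\operatorname{Re}z\le0$, this function also extends holomorphically to $\operatorname{Re}z<\beta$.

We argue by induction on $k\ge0$. Suppose that $2k<\beta$ and that the even moments of $U$ up to order $2k$ are those of $Z$. The remainder
$$r_k(y)=(-1)^{k+1}\Big(\cos y-\sum_{j\le k}\frac{(-1)^jy^{2j}}{(2j)!}\Big)$$
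satisfies $0\le r_k(y)\le y^{2k+2}/(2k+2)!$ and is asymptotic to this upper bound at zero. Moreover,
$$(-1)^{k+1}\Delta(\omega)=Er_k(\omega U)-Er_k(\omega Z).$$
The function $Er_k(\omega Z)$ is entire with leading term $b\,\omega^{2k+2}$, where $b=EZ^{2k+2}/(2k+2)!$. Therefore
$$B(z)=\int_0^1\omega^{-z-1}Er_k(\omega U)\,d\omega$$
extends holomorphically to $\operatorname{Re}z<\beta'=\min(\beta,2k+2)$. By Landau's theorem the integral converges there. For real $z\in(2k,\beta')$,
$$B(z)=E\left[|U|^z\int_0^{|U|}y^{-z-1}r_k(y)\,dy\right],$$
and so $E|U|^z<\infty$.

If $\beta>2k+2$, then $(2k+2-z)B(z)\to b$ as $z\uparrow2k+2$. On the other hand, Fatou's lemma and the upper bound on $r_k$ give
$$\omega^{-2k-2}Er_k(\omega U)\to \frac{EU^{2k+2}}{(2k+2)!}\in[0,\infty]\qquad\text{as }\omega\to0.$$
By the definition of $B$, $(2k+2-z)B(z)$ has this same limit. Hence $EU^{2k+2}=EZ^{2k+2}$, which completes the induction. Q.E.D.

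### Proof of Theorem 1 and Corollary 1

We first solve a problem in one variable, and then reduce the panel to it.

**Lemma 5** Let $U$ have mean zero and finite variance, and let $U_\theta=\theta U+\sqrt{1-\theta^2}\,Z$ with $Z$ independent of $U$. Suppose that $\mathrm{IQR}^\tau(U_\theta)=2q_1$ and $\mathrm{IQR}^\xi(U_\theta)=2q_2$ for $0<\theta\le1/2$, and that $(\tau,\xi)$ is not resonant. If $U$ is symmetric, or if $(\tau,\xi)$ is not skew-resonant, then $U\sim\mathcal N(0,1)$.

**Proof**

*Step 1: decay at two levels controls the even moments.* By Fourier inversion,
$$w_q(\theta):=P(|U_\theta|\le q)-P(|Z|\le q)=\frac2\pi\int_0^\infty K_q(\omega)\psi(\theta\omega)\,d\omega,\tag{8}$$
where $K_q(\omega)=\omega^{-1}\sin(q\omega)e^{-\omega^2/2}$. Lemma 3 gives, for $i=1,2$ and $0<\operatorname{Re}z<2$,
$$T_i(z):=\frac\pi2\int_0^{1/2}\theta^{-z-1}w_{q_i}(\theta)\,d\theta=M(z)Y_z(q_i)+J_i(z).\tag{9}$$
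Suppose that $w_{q_1}$ and $w_{q_2}$ are both $O(\theta^\beta)$ as $\theta\to0$. Then $T_1$ and $T_2$ are holomorphic on $\operatorname{Re}z<\beta$. By (9), $M$ extends meromorphically to this half-plane, with poles only in $\Lambda(q_1)\cap\Lambda(q_2)$. That set is empty by Lemma 2 and non-resonance, so Lemma 4 applies with this $\beta$.

If $U$ is symmetric, both $w_{q_i}$ vanish and we may take $\beta=\infty$. All moments of $U$ are then Gaussian, and $U\sim\mathcal N(0,1)$.

*Step 2: asymmetry enters only quadratically.* For an integer $m\ge2$, consider the statement
$$(\mathrm S_m)\qquad E|U|^m<\infty\quad\text{and}\quad EU^j=EZ^j\ \text{ for all }j<m.$$
Statement $(\mathrm S_2)$ holds by assumption. Assume $(\mathrm S_m)$. With $\sigma=\sqrt{1-\theta^2}$, let
$$d(x)=P(U_\theta\le x)-\Phi(x)=E\Phi\Big(\frac{x-\theta U}\sigma\Big)-E\Phi\Big(\frac{x-\theta Z}\sigma\Big).$$
By Taylor's formula, $d$, $d'$ and $d''$ are $O(\theta^m)$ uniformly in $x$.

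Let $q$ be $q_1$ or $q_2$. By hypothesis the two corresponding quantiles of $U_\theta$ are $h-q$ and $h+q$ for some $h=h(\theta,q)$, so that
$$\Phi(h\pm q)+d(h\pm q)=\Phi(\pm q).$$
The equation with the plus sign gives
$$h=-d(q)/\varphi(q)+O(\theta^{2m})=O(\theta^m).\tag{10}$$
We subtract the two equations and expand in $h$. The linear term of $\Phi(h+q)-\Phi(h-q)$ cancels, and we obtain
$$w_q(\theta)=d(q)-d(-q)=q\varphi(q)h^2-h\,\big(d'(q)-d'(-q)\big)+O(\theta^{3m}).\tag{11}$$
Thus $w_q=O(\theta^{2m})$. By Step 1, the absolute moments of order below $2m$ are finite and the even moments of order below $2m$ are Gaussian. In particular $E|U|^{m+1}<\infty$, and $(\mathrm S_{m+1})$ follows when $m$ is even.

*Step 3: the odd moments.* Let $m\ge3$ be odd, and put $\mu=EU^m$ and $a=\mu\theta^m/m!$. One more term in Taylor's formula gives
$$d=-aH_{m-1}\varphi+O(\theta^{m+1}),\qquad d'=aH_m\varphi+O(\theta^{m+1}).$$
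By (10), $h=aH_{m-1}(q)+O(\theta^{m+1})$. Since $H_m$ is odd, (11) becomes
$$w_q(\theta)=-\frac{\mu^2}{m!^2}\,\varphi(q)R_m(q)\,\theta^{2m}+O(\theta^{2m+1}).$$
Hence $T_i$ extends meromorphically to $\operatorname{Re}z<2m+1$, with at most a simple pole at $2m$. Its residue is $\mu^2\varphi(q_i)R_m(q_i)$ times a non-zero constant that does not depend on $i$. By (9),
$$T_1(z)Y_z(q_2)-T_2(z)Y_z(q_1)=J_1(z)Y_z(q_2)-J_2(z)Y_z(q_1),$$
and the right-hand side has no pole. Taking residues at $2m$ and using (3),
$$\mu^2\,\big[R_m(q_1)H_{2m-1}(q_2)-R_m(q_2)H_{2m-1}(q_1)\big]=0.$$
The pair is not skew-resonant, so $\mu=0$ and $(\mathrm S_{m+1})$ holds.

By induction all moments of $U$ are those of $Z$, and so $U\sim\mathcal N(0,1)$. Q.E.D.

The next lemma is a joint version of Sudakov's theorem.

**Lemma 6** Let $\mathcal P_n$ fulfil **P1** and have dimension greater than $n$, and let $U_n\in\mathcal P_n$ have unit variance. Along a subsequence there are $S_n\in\mathcal P_n$, uncorrelated with $U_n$, such that $\|S_n\|\to1$ and
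$$(U_n,S_n)\to_d(U,\sqrt W Z).$$
Here $0\le W<\infty$, $Z$ is independent of $(U,W)$, $EU=0$ and $EU^2\le1$.

**Proof** Choose $\mathbf V=(V_1,\ldots,V_n)$ orthonormal in $\mathcal P_n$ and orthogonal to $U_n$. Put $W_n=|\mathbf V|^2/n$, which has mean one. Along a subsequence $(U_n,W_n)\to_d(U,W)$. Uniform integrability gives $EU=0$, and Fatou's lemma gives $EU^2\le1$.

Let $\mathbf g\sim\mathcal N(0,I_n)$ be independent of the portfolios, and define
$$\chi_n(a,b)=E\left[\exp\big(iaU_n+ib\,\mathbf g^\top\mathbf V/\sqrt n\big)\,\middle|\,\mathbf g\right].$$
Its mean is $E\exp(iaU_n-b^2W_n/2)$. If $\mathbf V'$ is an independent copy of $\mathbf V$, its variance is at most
$$E\left|e^{-b^2|\mathbf V-\mathbf V'|^2/2n}-e^{-b^2(|\mathbf V|^2+|\mathbf V'|^2)/2n}\right|\le\frac{b^2}n\,E|\mathbf V^\top\mathbf V'|\le\frac{b^2}{\sqrt n}.$$
So, along a further subsequence and almost surely, $|\mathbf g|^2/n\to1$ and $\chi_n(a,b)\to E\exp(iaU-b^2W/2)$ for all rational $a,b$. Fix such a realisation and set $S_n=\mathbf g^\top\mathbf V/\sqrt n$. The pairs $(U_n,S_n)$ are tight, and the values at rational points identify their limit. Q.E.D.

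We now prove both results together. Take $\mathcal P_n$ and $U_n$ as in Lemma 6, and suppose that
$$\mathrm{IQR}^\tau(A)/\|A\|\to2cq_1,\qquad\mathrm{IQR}^\xi(A)/\|A\|\to2csq_2\tag{12}$$
uniformly over non-zero $A\in\mathcal P_n$, where $c,s>0$.

Apply (12) to $S_n$. The limit $\sqrt WZ$ is not identically zero because $c>0$. Its distribution function is thus strictly increasing, and it is continuous away from zero. By symmetry its quantiles at $\tau$ and $\xi$ are $cq_1$ and $csq_2$. With $y=c/\sqrt W\in(0,\infty]$, this reads
$$E\Phi(q_1y)=\tau,\qquad E\Phi(sq_2y)=\xi.\tag{13}$$
Let $\kappa=q_2\varphi(q_2)/(q_1\varphi(q_1))$. The derivative of $x\mapsto\Phi(q_2x)-\kappa\Phi(q_1x)$ is positive on $(0,1)$ and negative on $(1,\infty)$. Taking expectations at $x=y$ and using the first equation in (13), we get $E\Phi(q_2y)\le\xi$, with equality only if $y=1$ almost surely. By the second equation $s\ge1$, and $s=1$ forces $W=c^2$.

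Let $s=1$. For each $\theta\in(0,1/2]$,
$$\frac{\theta U_n+\sqrt{1-\theta^2}\,S_n}c\ \to_d\ \theta\,\frac Uc+\sqrt{1-\theta^2}\,Z.$$
The standard deviation of the left-hand side tends to $1/c$, and the limit has a positive density. By (12) its interquantile ranges are $2q_1$ and $2q_2$. Lemma 5 gives $U/c\sim\mathcal N(0,1)$.

For Theorem 1, take $\mathcal P_n=\mathcal P$ and let $U_n$ be one fixed portfolio of unit variance. Condition (12) holds by Lemma 1. Every portfolio is therefore normal, and the portfolios are jointly Gaussian.

If Corollary 1 failed, there would be spaces $\mathcal P_n$ satisfying (12) with $c=s=1$, and unit portfolios $U_n$ at Kolmogorov distance more than $\delta$ from $\Phi$. We have just shown that a subsequence of $U_n$ converges to $\mathcal N(0,1)$, a contradiction. Q.E.D.

### Proof of Theorem 2

By Lemma 2, $\lambda>2$. The even function
$$Y_\lambda'(x)=\int_0^\infty\cos(x\omega)\,\omega^\lambda e^{-\omega^2/2}\,d\omega$$
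is a positive multiple of ${}_1F_1(\frac{\lambda+1}2;\frac12;-\frac{x^2}2)$. If $\lambda$ is an even integer, it equals $\pm\pi H_\lambda\varphi$. Otherwise the expansion ${}_1F_1(a;b;-y)\sim\Gamma(b)y^{-a}/\Gamma(b-a)$ shows that it is asymptotic to a non-zero multiple of $|x|^{-\lambda-1}$.

In both cases $Y'_\lambda$ is integrable and has constant sign for large $|x|$. Choose $\eta\ne0$ of that sign and so small that $f=\varphi+\eta Y_\lambda'$ is positive everywhere. The Fourier transform of $f$ is
$$e^{-\omega^2/2}\big(1+\pi\eta|\omega|^\lambda\big).$$
Hence $f$ is the density of a symmetric non-Gaussian variable $U$, whose variance is one because $\lambda>2$.

A portfolio of unit variance has the law of $\theta U+\sqrt{1-\theta^2}Z$ for some $|\theta|\le1$. Its characteristic function is $e^{-\omega^2/2}(1+\pi\eta|\theta|^\lambda|\omega|^\lambda)$. Its density is thus a convex combination of $f$ and $\varphi$, which gives **P2**, and its distribution function is
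$$\Phi+\eta|\theta|^\lambda Y_\lambda.$$
This agrees with $\Phi$ at $\pm q_1$ and $\pm q_2$. So (1) holds with $c=s=1$, which proves (a).

If $\lambda$ is not an even integer, integrating $f$ gives $P(U>x)\sim Cx^{-\lambda}$. The Gaussian terms have lighter tails. Hence $P(X_j>\beta_jx)$, $P(X_k>\beta_kx)$ and the probability of both events are all asymptotic to $P(U>x)$. This proves (b). Q.E.D.

### Proof of Theorem 3

We use the theorem of Schur (1931) that $H_{2k+1}(x)/x$ is irreducible over $\mathbb Q$ for every $k\ge1$.

(a) The set $\Lambda(q_1)$ is countable and each $Y_\lambda$ has isolated zeros, so there are countably many resonant $\xi$.

Let $m\ge3$ be odd. The polynomial $R_m(x)/x$ is a product of two integer polynomials of degree $m-1$, while $H_{2m-1}(x)/x$ is irreducible of degree $2m-2$. The two are therefore coprime. Consequently $R_m$ and $H_{2m-1}$ are linearly independent and do not both vanish at $q_1$. So (4) is a non-trivial polynomial equation in $q_2$, and it has finitely many solutions for each $m$.

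(b) By (7) and Sturm's comparison theorem, any given open interval in $(q_1,\infty)$ contains a zero of $Y_\lambda$ once $\lambda$ is large enough. Take $\lambda=\lambda_n(q_1)$ with $n$ large. By (3) and Schur's theorem, at most one element of $\Lambda(q_1)$ is an even integer, so we can avoid it.

(c) Suppose that $\lambda=\lambda_n(q_1)=\lambda_l(q_2)$. Then $q_1$ and $q_2$ are the $n$th and $l$th positive zeros of $Y_\lambda$. The potential in (7) is strictly increasing on $[0,\infty)$, so by Sturm's theorem the gaps between consecutive zeros increase strictly. Hence $l\le kn-1$. By (6),
$$\lambda_n(q_1)-\lambda_l(q_2)>\frac{\pi^2\big(k^2n^2-(kn-1)^2\big)}{q_2^2}-\frac{q_2^2}4\ge\frac{\pi^2(2k-1)}{q_2^2}-\frac{q_2^2}4\ge0,$$
a contradiction.

For $q_2=kq_1$, equation (4) says that $q_1$ is a root of the integer polynomial
$$R_m(x)H_{2m-1}(kx)-R_m(kx)H_{2m-1}(x).$$
If this polynomial were zero, the rational function $R_m/H_{2m-1}$ would be invariant under $x\mapsto kx$. It would then equal its limit at infinity, contrary to the linear independence shown in (a). So a transcendental $q_1$ is not a root. Q.E.D.

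### Proof of Theorem 4

Let $U$ be a portfolio of unit variance and put $q=\Phi^{-1}(\xi)$. It suffices to show that $U$ is normal.

*Step 1: independent copies.* Let $\mathcal C$ be the closure of the laws of portfolios under weak convergence together with convergence of variances, that is, in the quadratic Wasserstein distance. It is closed under multiplication by real scalars.

Let $A$ and $B$ be portfolios and let $B^{(n)}$ be $B$ shifted by $n$ dates. By **M1**, the law of $A+B^{(n)}$ converges to the convolution of the laws of $A$ and $B$. The variances converge too, by uniform integrability. Convolution is continuous in this distance, so $\mathcal C$ is closed under convolution.

By the central limit theorem $\mathcal C$ contains $\mathcal N(0,1)$. The hypothesis passes to every law in $\mathcal C$ that has a positive density. Applied to $\mathcal N(0,1)$, it shows that the common ratio is $2q$.

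*Step 2: a multilinear identity.* Let $D=(U'-U'')/\sqrt2$, where $U'$ and $U''$ are independent copies of $U$, and let $\psi$ and $M$ be the functions associated with $D$. Take independent copies $D_i$ of $D$, an independent $Z$, and positive weights with $\sum_{i\le j}a_i^2<1$. The variable
$$\sum_{i\le j}a_iD_i+\Big(1-\sum_{i\le j} a_i^2\Big)^{1/2}Z$$
has its law in $\mathcal C$. It is symmetric, with unit variance and a positive density, so its $\xi$-quantile is $q$. Its characteristic function is $e^{-\omega^2/2}\prod_i(1+\psi(a_i\omega))$. As in (8),
$$\int_0^\infty K_q(\omega)\Big[\prod_{i\le j}\big(1+\psi(a_i\omega)\big)-1\Big]d\omega=0.$$
Expanding the product and using induction on $j$,
$$\int_0^\infty K_q(\omega)\prod_{i\le j}\psi(a_i\omega)\,d\omega=0\qquad\text{for all }j\ge1.\tag{14}$$

*Step 3: a pole would generate all its multiples.* By (14) with $j=1$ and Lemma 3, $M(z)Y_z(q)$ extends holomorphically to $\operatorname{Re}z>0$. So $M$ extends meromorphically to $\mathbb C$, with poles only in $\Lambda(q)$. Suppose that $\lambda$ is a pole.

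Fix $j$ and let $a_0=(2j)^{-1/2}$. We claim that, for $l=0,\ldots,j$ and all $a_i\in(0,a_0]$,
$$\int_0^\infty K_q(\omega)\,\omega^{l\lambda}\prod_{i=l+1}^j\psi(a_i\omega)\,d\omega=0.\tag{15}$$
The case $l=0$ is (14). Assume (15) for some $l<j$. Apply Lemma 3 in the variable $a_{l+1}$, with
$$K(\omega)=K_q(\omega)\,\omega^{l\lambda}\prod_{i=l+2}^j\psi(a_i\omega),\qquad\alpha=1-(j-1)a_0^2>a_0^2.$$
Here $G\equiv0$, so $M(z)\int_0^\infty K(\omega)\omega^z\,d\omega$ is holomorphic on $\operatorname{Re}z>0$. The integral must therefore vanish at the pole $\lambda$. This is (15) for $l+1$.

For $l=j$, (15) says that $Y_{j\lambda}(q)=0$. Since $j$ is arbitrary, $\Lambda(q)$ contains $\lambda,2\lambda,3\lambda,\ldots$ Hence $\lambda_j(q)\le j\lambda$ for all $j$, which contradicts (6).

Thus $M$ is entire. By Lemma 4 and symmetry, $D\sim\mathcal N(0,1)$. By Cramér's theorem, independent variables with a normal sum are normal, so $U$ is normal. The last assertion of the theorem follows from Lemma 1. Q.E.D.

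### Proof of Corollary 2

By Theorem 4 it is enough to show that the variance is finite. Suppose that it is not, and let $\phi$ be the characteristic function of $X_1$. Fatou's lemma, applied to $X_1-X_2$, gives $(1-|\phi(\omega)|^2)/\omega^2\to\infty$ as $\omega\to0$. Hence $|\phi(\omega/\sqrt n)|^n\to0$ for every $\omega\ne0$.

Let $S_n=(X_1+\cdots+X_n)/\sqrt n$ and $L=c+1$. The inequality of Esseen (1968) states that, for an absolute constant $C$,
$$\sup_xP(x\le S_n\le x+L)\le CL\int_{-1/L}^{1/L}|\phi(\omega/\sqrt n)|^n\,d\omega.$$
The right-hand side tends to zero by dominated convergence. But $\mathrm{IQR}^\xi(S_n)=c$, so the left-hand side is at least $2\xi-1$ for every $n$, a contradiction. Q.E.D.
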